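\documentclass{easychair}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,paralist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\flo}{\mathcal{FL}_0}
\newcommand{\flbotreg}{\mathcal{FL}_{\bot\mathit{reg}}}
\newcommand{\alc}{\mathcal{ALC}}
\newcommand{\exptime}{\textsc{ExpTime}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\Ii}{\mathcal{I}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Sq}{\mathit{Sq}}
\newcommand{\Dom}{\mathit{Dom}}
\newcommand{\Free}{\mathit{Free}}
\newcommand{\Odd}{\mathit{Odd}}
\newcommand{\Row}{\mathit{Row}}
\newcommand{\St}{\mathit{St}}
\newcommand{\Fire}{\mathit{Fire}}
\newcommand{\Go}{\mathit{Go}}
\newcommand{\tsafe}{\mathsf{safe}}
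\newcommand{\tseen}{\mathsf{seen}}
\newcommand{\tnear}{\mathsf{seenNear}}
\newcommand{\tclear}{\mathsf{clear}}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\nxt}{next}

\title{Subsumption in $\flo$ with TBoxes and Square Path Lengths Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\authorrunning{}
\titlerunning{Subsumption in $\flo$ with Square Path Lengths}

\begin{document}
\maketitle

\begin{abstract}
Value restrictions allow a description logic to speak about all elements reachable along given paths. When the paths are described by regular expressions, as in $\flbotreg$, subsumption with TBoxes is in \exptime. We ask what happens when one adds the concept constructor $\forall r^S.C$, which ranges over the $r$-paths whose length lies in a fixed set $S$.

If $S$ is the set of positive squares, subsumption with TBoxes becomes undecidable already for $\flo$ with a single role name. The proof rests on the classical descriptions of sums of three squares and of four positive squares.

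Non-regularity and long gaps do not suffice for such a result. For almost every $S$, subsumption with TBoxes in the extension of the whole of $\flbotreg$ is decidable with an oracle for $S$, provided that $r^S$ is not used inside regular expressions. We also give an explicit computable set of this kind. For all these sets the same extension of $\alc$ is undecidable.
\end{abstract}

\section{Introduction}

Description logics represent knowledge by means of concepts and roles. Their basic reasoning task is to decide whether one concept is subsumed by another in all models of a finite set of axioms, called a TBox. The logic $\flo$ offers only conjunction, the top concept, and value restrictions $\forall r.C$. The logic $\flbotreg$ adds the bottom concept and value restrictions over regular expressions.

Henne, Morawska, and Parys~\cite{HMP} decide subsumption in $\flbotreg$ with TBoxes in \exptime, using a game in which finite automata push and pop words of roles. They observe that the bound also follows from that for Propositional Dynamic Logic (PDL)~\cite{FL}, and their aim is a method that stays inside the weaker logic. This raises two questions. How far beyond regular languages can their theorem go? And can one gain decidability by staying inside the weaker logic?

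We study these questions for a very modest extension. Fix a role name $r$ and a set $S\subseteq\Nat$. The concept $\forall r^S.C$ says that $C$ holds at the end of every $r$-path whose length is in $S$. For instance, if $S$ is the set $\Sq=\{1,4,9,\dots\}$ of positive squares, then
\[
\texttt{Installation}\sqsubseteq\forall\texttt{nextDay}^{S}.\texttt{Inspection}
\]
schedules inspections at growing intervals. We write $\flo(S)$, $\flbotreg(S)$, and $\alc(S)$ for the logics extended by this constructor. Table~\ref{tab:results} summarizes the results, with the main ones in bold.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Set $S$} & $\flo(S)$ & $\flbotreg(S)$ & $\alc(S)$\\\hline
ultimately periodic & \exptime-complete & \exptime-complete & \exptime-complete\\\hline
positive squares & \textbf{undecidable} & \textbf{undecidable} & undecidable\\\hline
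rich and computable & \textbf{decidable} & \textbf{decidable} & undecidable\\\hline
\end{tabular}
\caption{Subsumption with TBoxes. Rich sets are introduced in Definition~\ref{def:rich}.}
\label{tab:results}
\end{table}

The first row is the regular case. Hardness is due to Baader, Brandt, and Lutz~\cite{BBL} and to Hofmann~\cite{Hofmann}, and the upper bounds are those just mentioned.

The second row is Theorem~\ref{thm:squares}. The closest earlier results concern PDL. Harel, Pnueli, and Stavi~\cite{HPS} constructed a recursive one-letter program that makes PDL undecidable. Harel and Paterson~\cite{HP} showed the same for the powers of two, and Harel and Singerman~\cite{HS} for Fibonacci-like sequences. Harel, Kozen, and Tiuryn~\cite[Chapter~9]{HKT} single out the squares as an open case. These proofs for PDL use Boolean connectives to guess a labelling of a model. Our theorem needs no disjunction, negation, or Kleene star, and no second role name.

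The third row follows from Theorem~\ref{thm:rich} and Proposition~\ref{prop:alc}. Almost every set of natural numbers is rich. Thus the answer to the second question is positive: these decidability results cannot be inherited from PDL. The standard decidable non-regular extensions of PDL use visibly pushdown languages~\cite{LLS} (see also~\cite{Bed}), and over one letter these are regular. Rich sets have arbitrarily long gaps, so gaps alone cannot explain the second row.

Like~\cite{HMP}, we work with least models on the tree of role words, as studied for $\flo$ in~\cite{BFP}. For one role they are least solutions of inclusions between sets of numbers. Je\.z and Okhotin~\cite{JO} proved undecidability results for related systems, in which two unknown sets may be added. Here an unknown set can only be shifted, or combined with the constant set $S$.

The idea of the undecidability proof is as follows. Adding $\Sq$ to a finite set places an undisturbed copy of it after every large square. Each copy can be compared with the set of sums of three squares, which has a $2$-adic structure, and a value restriction collects the outcomes of all comparisons. This suffices to store counters as $2$-adic valuations of positions.

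Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:lines} introduces line systems. Sections~\ref{sec:phase} and~\ref{sec:machine} prove undecidability for squares. Section~\ref{sec:rich} treats rich sets, and Section~\ref{sec:concl} lists open problems. Some proofs for Section~\ref{sec:rich} are given in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{The logics}

Fix a role name $r$ and a set $S\subseteq\Nat$. Concept descriptions of $\flbotreg(S)$ are given by
\[
C ::= A\mid\top\mid\bot\mid C\sqcap C\mid\forall E.C\mid\forall r^S.C,
\]
where $A$ is a concept name and $E$ is a regular expression over role names. Note that $r^S$ does not occur in $E$. The old constructors have their usual meaning in an interpretation $\Ii$, and
\[
(\forall r^S.C)^\Ii=\bigcap_{s\in S}(\forall r^s.C)^\Ii .
\]
The fragment $\flo(S)$ forbids $\bot$ and requires each $E$ to be a role name. The logic $\alc(S)$ is $\flo(S)$ with all Boolean connectives; there $\exists r^S.C$ abbreviates $\neg\forall r^S.\neg C$.

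\subsection{Subsumption problem}

A TBox $\Tt$ is a finite set of axioms $C\sqsubseteq D$. We write $C\sqsubseteq_\Tt D$ if $C^\Ii\subseteq D^\Ii$ in every model $\Ii$ of $\Tt$. The \emph{subsumption problem with TBoxes} asks whether this holds for given $\Tt$, $C$, and $D$. The set $S$ is not part of the input.

\section{Line systems and normal forms}\label{sec:lines}

A \emph{labelling} $\lambda$ assigns to each position $x\in\Nat$ a subset $\lambda(x)$ of a finite set of names. We write $A(x)$ for $A\in\lambda(x)$, and we identify a name with the set of positions where it holds.

\begin{definition}
A \emph{line system} over $S$ is a finite set of rules of three kinds.
\begin{compactitem}
\item A \emph{local rule} $A_1(x+c_1)\land\dots\land A_k(x+c_k)\to B(x+c)$, with $k,c,c_i\geq0$, is required for all $x$ in a given ultimately periodic set, called its guard.
\item A \emph{jump rule} from $A$ to $B$ requires $A+S\subseteq B$. We call $A$ its source and $B$ its target.
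\item A \emph{return rule} from $A$ to $B$ requires $B(x)$ whenever $x+S\subseteq A$.
\end{compactitem}
\end{definition}

The rules are monotone, so every line system has a least solution. A guard can be replaced by fresh names that simulate a finite automaton started at $0$, and large offsets can be replaced by shifted copies of names. This preserves the least solution on the old names. It gives a \emph{normal form}, in which the local part consists of facts at position $0$ and of unguarded rules that use only offsets $0$ and $1$ and have a premise at offset $0$.

For a system in normal form, a \emph{path} is a labelling of an interval of $\Int$ that satisfies the unguarded local rules. Paths can be shifted and intersected. They can also be glued at a position where they have the same label.

\begin{lemma}\label{lem:tbox}
From a line system one can compute an $\flo(S)$ TBox $\Tt$ using only the role name $r$, and a concept name $L$, such that $L\sqsubseteq_\Tt\forall r^x.A$ if and only if $A(x)$ holds in the least solution.
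\end{lemma}

\begin{proof}
Assume normal form. A fact $A(0)$ becomes $L\sqsubseteq A$, and a local rule becomes an axiom in which offset $1$ is written $\forall r$. Jump and return rules become $A\sqsubseteq\forall r^S.B$ and $\forall r^S.A\sqsubseteq B$. The labelling $x\mapsto\{A\mid L\sqsubseteq_\Tt\forall r^x.A\}$ is a solution, so it contains the least one. Conversely, the least solution is a model of $\Tt$ when $r$ is the successor relation and $L=\{0\}$.
\end{proof}

\section{Reduction from phase programs to line systems}\label{sec:phase}

In this section and the next, $S=\Sq$.

\subsection{Sets defined by squares}

Write a positive integer as $n=4^am$ with $4\nmid m$. Its \emph{level} is $\lev(n)=a$, and its \emph{class} is $m\bmod 8$. Let $K_j$ be the set of numbers of class $j\in\{1,2,3,5,6,7\}$. Put
\[
R_1=\{0\}\cup K_1,\qquad R_2=R_1\cup K_2\cup K_5,\qquad R_3=\Nat\setminus K_7 .
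\]
The numbers $2\cdot4^a$, $6\cdot4^a$, and $14\cdot4^a$, for $a\geq0$, are called \emph{walls}. Let $\Free$ be the set of all other natural numbers, and let $\Odd$ be the set of odd numbers.

\begin{theorem}[Legendre; Dubouis; see {\cite[Chapters 4 and 6]{Gross}}]\label{thm:classical}
The sums of at most three positive squares are exactly the elements of $R_3$. The positive integers that are not sums of exactly four positive squares are the walls and $1,3,5,9,11,17,29,41$.
\end{theorem}

We often need the class of a sum $4^am+4^bm'$, where $4\nmid m$, $4\nmid m'$, and $a\leq b$. It is $m\bmod8$ if $b\geq a+2$, and $(m+4m')\bmod8$ if $b=a+1$. If $b=a$, it is $(m+m')\bmod8$, unless $4$ divides $m+m'$. Table~\ref{tab:sums} lists the consequences. The exceptional cases are starred, and for them we use the following fact.
\begin{compactitem}
\item[$(*)$] Given one summand and an odd class $u$, the other summand can be chosen, with its prescribed level $a$ and class, so that the sum has class $u$. It suffices to fix it modulo $128\cdot4^a$.
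\end{compactitem}
Indeed, we can arrange $m+m'\equiv4u\pmod{32}$ or $m+m'\equiv16u\pmod{128}$, according to whether $m+m'$ is $4$ or $0$ modulo $8$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c||c|c|c|c|}
\hline
class of $x+t$ & class of $x$ & $d\leq-2$ & $d=-1$ & $d=0$ & $d=1$\\\hline
7 & 1 & 7 & 3 & $6,3^*,7^*$ & \\
7 & 2 & 7 & 7 & $5,2^*,6^*$ & \\
7 & 3 & 7 & 3 & $1^*,5^*$ & $1,3,5,7$\\
7 & 5 & 7 & 3 & $2,3^*,7^*$ & \\
7 & 6 & 7 & 7 & $1,2^*,6^*$ & \\\hline
1 & 2 & 1 & 1 & $7,2^*,6^*$ & \\
1 & 3 & 1 & 5 & $6,1^*,5^*$ & \\
1 & 5 & 1 & 5 & $3^*,7^*$ & $1,3,5,7$\\\hline
\end{tabular}
\caption{All possible classes of $t$, where $d=\lev(t)-\lev(x)$. None is possible for $d\geq2$. An unstarred entry always produces the indicated class of $x+t$.}
\label{tab:sums}
\end{table}

\begin{lemma}\label{lem:sets}
There is a line system whose least solution has names denoting $R_1$, $R_2$, $R_3$, and $\Free$.
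\end{lemma}

\begin{proof}
By Theorem~\ref{thm:classical}, we obtain $R_3$ and $\Free$ from finite sets by jumps and unions. For the other two sets we use return rules and the equalities
\[
R_2=\{x\in R_3\mid x+\Sq\subseteq R_3\},\qquad R_1=\{x\in R_2\mid x+\Sq\subseteq R_2\}.
\]
To check them, note that $\Sq\subseteq K_1$. Table~\ref{tab:sums} gives $R_2+K_1\subseteq R_3$, and the addition rule gives $R_1+K_1\subseteq R_2$. Conversely, let $x$ have level $a$. If its class is $3$, then $x+4^{a+1}\in K_7$. If its class is $6$, $2$, or $5$, then $x+4^a$ has class $7$, $3$, or $6$, respectively.
\end{proof}

\subsection{Phase programs}

A phase program can compare the sets that it computes with all translates of $R_1$, $R_2$, and $R_3$.

\begin{definition}
A \emph{phase program} has \emph{plain} names, which denote subsets of $\Nat$, and \emph{phase} names $Y$, which denote a set $Y_t\subseteq\Nat$ for every \emph{phase} $t\geq1$. The plain names include $\Dom$ and the constants $R_1,R_2,R_3,\Free,\Odd$, which occur only in premises. There are three kinds of rules:
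\begin{compactenum}[(P1)]
\item local rules over plain names, always including $\Dom(x+1)\to\Dom(x)$;
\item rules deriving $Y_t(x)$ from $\Dom(x)$ and finitely many further premises. These have the form $X(x)$ with $X$ plain, or $Y'_t(x+d)$ with $|d|\leq1$, or $x+t\in R$ with $R\in\{R_1,R_2,R_3,\Odd\}$;
\item rules deriving a plain fact $X(x)$ when $Y_t(x)$ holds for all $t\geq1$.
\end{compactenum}
The program is \emph{unbounded} if $\Dom=\Nat$ in its least solution. Otherwise $\Dom$ is finite.
\end{definition}

\begin{lemma}\label{lem:phase}
Unboundedness of phase programs reduces to subsumption in $\flo(\Sq)$ with TBoxes and one role name.
\end{lemma}

\begin{proof}
We build a line system. It contains the rules (P1) and rules defining the constants (Lemma~\ref{lem:sets}). For each plain name $X$ it has a name $\widehat X$ and rules requiring $(X\cap\Dom)+\Sq\subseteq\widehat X$. For each phase name $Y$ and each $c\in\{1,\dots,8\}$ it has a name $Y^c$.

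Each rule (P2) is copied for every $c$, as a local rule at position $z$. In the copy, $Y_t(x+d)$ becomes $Y^c(z+d)$, a plain premise $X(x)$ becomes $\widehat X(z)$, and $x+t\in R$ becomes $R(z+c)$. A rule (P3) is replaced by rules deriving $X(x)$ when $x+\Sq\subseteq Y^c$ for all $c$.

Suppose that the program is unbounded. Take any solution of the line system. Declare $Y_t(x)$ true if $Y^c(x+s)$ holds for all $s\in\Sq$ and $c$ with $s+c=t$. Together with the plain names this is a solution of the program. Hence $\Dom=\Nat$.

Suppose now that $\Dom$ is finite in the least solution of the program. Keep the plain names from that solution, put $\widehat X=(X\cap\Dom)+\Sq$, and let the sets $Y^c$ be the least ones closed under the copies of (P2). We claim that the replacements of (P3) hold too.

Assume that $x+\Sq\subseteq Y^c$ for all $c$, and fix a phase $t$. Choose $T\geq x$ with $\Dom\subseteq[0,T]$, then $c$ with $t-c\equiv1\pmod8$, and $k$ with $2^k>8(t+T)$. Every number congruent to $1$ modulo $8$ is a square modulo $2^k$. So there is a square $s\equiv t-c\pmod{2^k}$ with no other square within distance $T+1$.

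For $0\leq y\leq T$, the numbers $y+s+c$ and $y+t$ have the same level and class. Moreover, $\widehat X(y+s)$ holds exactly when $y\in X\cap\Dom$. Since $\widehat\Dom$ fails at $s-1$ and at $s+T+1$, no copy of a phase name holds at these two positions. Thus the derivations of the $c$-th copies inside $[s,s+T]$ are precisely the derivations in phase $t$, shifted by $s$. From $Y^c(x+s)$ we get $Y_t(x)$. As $t$ was arbitrary, (P3) gives $X(x)$, proving the claim.

It follows that the program is unbounded exactly when $\Sq\subseteq\Dom$ in the least solution of the line system. By Lemma~\ref{lem:tbox}, this is the subsumption $L\sqsubseteq_\Tt\forall r^{\Sq}.\Dom$.
\end{proof}

\section{Reduction of counter machines to phase programs}\label{sec:machine}

We call two positions \emph{near} if the closed interval between them contains at most nine walls. A position $y$ \emph{sees} a phase $t$ if $y+t\in K_1$. For $x\in\Dom$, a phase $t$, and a plain name $X$, we use the following tests:
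\begin{compactitem}
\item $\tsafe$ means that $x+t\notin K_7$;
\item $\tseen(X)$ means that some $y\in X\cap\Dom$ sees $t$;
\item $\tnear(X)$ means that some $y\in X\cap\Dom$ near $x$ sees $t$;
\item $\tclear$ means that every $y\leq x$ satisfies $y\in\Free$ or $y+t\in R_3$.
\end{compactitem}
Each test is computed by rules (P2) that pass information along the interval $\Dom$. The same is true of the tests $t\in R_2$ and $t\in\Odd$, which are evaluated at position $0$. To pass at most $k$ walls, we start with $k$ tokens, and at each position we either verify $\Free$ or spend a token. This device is also available in rules (P1).

\subsection{Auxiliary sets}

Our program has the following rules, for $x\geq1$ in $\Dom$:
\begin{align*}
R_2(x)\land\forall t\,\big(\tsafe\lor t\in\Odd\lor\tseen(F)\lor t\in R_2\big)&\ \to\ F(x),\\
\forall t\,\big(\tsafe\lor t\in\Odd\lor\tseen(F)\big)&\ \to\ G(x),\\
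R_2(x)\land\forall t\,\big(\tsafe\lor t\in R_2\lor\tseen(G)\lor\tseen(H)\big)&\ \to\ H(x),\\
R_1(x)\land\forall t\,\big(\tsafe\lor t\in\Odd\lor\tseen(F)\lor\tclear\big)&\ \to\ P(x).
\end{align*}
No other rule derives these four names.

\begin{lemma}\label{lem:aux}
In the least solution we have $F=K_5\cap\Dom$, $G\subseteq K_3$, $H\subseteq K_2$, and $P\subseteq\{4^a\mid a\geq0\}$. If $5\cdot4^a\in\Dom$, then $3\cdot4^a\in G$, $2\cdot4^a\in H$, and $4^a\in P$.
\end{lemma}

\begin{proof}
We prove the upper bounds by induction on derivations. For each unwanted $x$, of level $a$, we exhibit an unsafe phase that fails the other tests. By Table~\ref{tab:sums}, elements of $K_5$ see no phase in $K_2\cup K_6$, and elements of $K_2\cup K_3$ see no phase in $K_3$. Also, phases in $K_2\cup K_6$ are even.
\begin{compactitem}
\item For $F$, let $x\in K_1\cup K_2$. There is an unsafe phase of class $6$ and level $a$.
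\item For $G$, let $x\notin K_3$. If $x\in K_7$, take $t=2\cdot4^{a+1}$. Otherwise there is an unsafe phase of class $2$ or $6$ and level $a$.
\item For $H$, let $x\in K_1\cup K_5$. By $(*)$ there is an unsafe phase of class $3$ and level $a$.
\item For $P$, let $x\in K_1$ with $x\geq9\cdot4^a$. The phase $t=22\cdot4^a\in K_6$ is unsafe. It fails $\tclear$ at the wall $y=6\cdot4^a$, because $y+t=7\cdot4^{a+1}$.
\end{compactitem}

For the lower bounds we use induction on $a$ and read the unsafe phases from the table. A phase of odd class and level $c$ is odd if $c=0$, and is seen by $5\cdot4^{c-1}$ otherwise.
\begin{compactitem}
\item Let $x\in K_5\cap\Dom$ have level $a$. Its unsafe phases lie in $K_2\subseteq R_2$, or have odd class and level at most $a$. So $x\in F$.
\item The unsafe phases of $3\cdot4^a$ have odd class and level at most $a+1$. So $3\cdot4^a\in G$.
\item An unsafe phase of $2\cdot4^a$ outside $R_2$ has class $7$ and level $c<a$, or class $6$ and level $a$. It is seen by $2\cdot4^c\in H$ or by $3\cdot4^a\in G$, respectively. So $2\cdot4^a\in H$.
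\item An unsafe phase $t$ of $4^a$ has odd class and level at most $a$, or class $6$ and level $a$. In the second case $\tclear$ holds: a wall $y\leq4^a$ has level below $a$, so $y+t$ has class $2$ or $6$. So $4^a\in P$.\qedhere
\end{compactitem}
\end{proof}

\begin{example}
The phases $3$, $8$, and $92$ are unsafe for $x=20$. The first is odd, the second lies in $R_2$, and the third is seen by $5\in F$, since $97\in K_1$. None of them prevents $20\in F$. In contrast, the phase $24$ keeps $x=4$ out of $F$.
\end{example}

\subsection{Rows and shifts}

Let $p_i=4^{3i+6}$. \emph{Row $i$} is the interval $[p_i,\frac32p_i)$, whose length is $128\cdot4^{3i+2}$. For $a\geq1$, the walls between $4^a$ and $4^{a+1}$ are $\frac32\cdot4^a$, $2\cdot4^a$, and $\frac72\cdot4^a$. Hence row $i$ runs from $p_i$ up to the next wall, and positions of rows $i$ and $i'$ are near exactly when $|i-i'|\leq1$.

For an interval $I\subseteq[1,3i+2]$, let $[I]_i$ be the set of positions of row $i$ that have class $5$ and level in $I$. A position $x$ \emph{follows} a plain name $X$ if
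\[
F(x)\land\forall t\,\big(\tsafe\lor t\in R_2\lor\tseen(H)\lor\tnear(X)\big).
\]
The next lemma shows that this test increases levels by exactly one.

\begin{lemma}\label{lem:shift}
Let $x\in F$ lie in row $i$ or $i+1$, and let $I\subseteq[1,3i+2]$ be an interval.
\begin{compactenum}[(a)]
\item If $x$ follows $X$, and all elements of $X$ near $x$ lie in $[I]_i$, then $\lev(x)-1\in I$.
\item If $\lev(x)-1\in I$ and $[I]_i\subseteq X\cap\Dom$, then $x$ follows $X$.
\end{compactenum}
\end{lemma}

\begin{proof}
Let $a=\lev(x)$. A phase of class $3$ and level $c$ is not in $R_2$ and is not seen by $H$. An element of $K_5$ can see it only if that element has level $c-1$ or $c$.

For (a), fact $(*)$ gives an unsafe phase of class $3$ and level $a$. Thus $I$ meets $\{a-1,a\}$, and in particular $a\geq1$. The phase $3\cdot4^{a-1}$ is unsafe too, so $I$ meets $\{a-2,a-1\}$. Since $I$ is an interval, it contains $a-1$.

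For (b), consider an unsafe phase. If it has class $2$, it lies in $R_2$. If it has class $7$, its level $c$ is at most $a$, and it is seen by $2\cdot4^c$. This number is in $H$ by Lemma~\ref{lem:aux}, since $5\cdot4^c\leq x$. A phase of class $3$ and level $a$ is seen by every element of $[I]_i$ of level $a-1$. Finally, a phase of class $3$ and level $a-1$ is seen by some such element. This follows from $(*)$, because row $i$ contains all residues modulo $128\cdot4^{a-1}$.
\end{proof}

\subsection{The simulation}

\begin{theorem}\label{thm:squares}
The subsumption problem in $\flo(\Sq)$ with TBoxes is undecidable, even when $r$ is the only role name.
\end{theorem}

\begin{proof}
Consider a deterministic two-counter machine started in state $q_0$ with both counters zero. A transition $\tau$ is selected by the state and by the outcomes of the two zero tests. It sets a new state and adds $e_1,e_2\in\{-1,0,1\}$ to the counters, never making them negative. The machine halts when no transition applies. Halting is undecidable~\cite{Minsky}. By Lemma~\ref{lem:phase}, it suffices to construct a phase program that is unbounded exactly when the machine does not halt.

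Let $(q_i,n_{1,i},n_{2,i})$ be the $i$-th configuration, if it exists. We store it in row $i$, using names with the index $j=i\bmod3$. The names $\Row_j$ and $\St_{q_i,j}$ are to hold throughout the row. The \emph{data names} $Z_j$, $U_j$, and $V_{c,j}$, for $c=1,2$, are to hold in this row exactly on
\begin{equation}\label{eq:row}
[\{2i+1\}]_i,\qquad [\{2i+2,\dots,3i+2\}]_i,\qquad [\{2i+1+n_{c,i}\}]_i,
\end{equation}
respectively. Since $n_{c,i}\leq i$, the set $V_{c,j}$ meets $Z_j$ in this row exactly when counter $c$ is zero, and it meets $U_j$ exactly when that counter is positive.

Finitely many facts initialize row $0$ and put $2p_0$ into $\Dom$. Besides the rules for $F,G,H,P$, we add the following rules for every $j\in\Int_3$ and every transition $\tau$ from $q$ to $q'$.
\begin{compactenum}
\item Derive $\Fire_{\tau,j}(x)$ if $\St_{q,j}(x)$ holds and, for both $c$, some position near $x$ lies in $V_{c,j}\cap Z_j$ (if $\tau$ expects zero) or in $V_{c,j}\cap U_j$ (otherwise).
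\item Put into $\Dom$ every position reachable from $\Fire_{\tau,j}$ by passing at most twelve walls.
\item From $\Fire_{\tau,j}$, move three times strictly to the right to a position in $P$, each time passing at most three walls. Then continue to the right through $\Free$. Mark all of this last stretch, including its first position, with $\Go_{\tau,j+1}$, $\Row_{j+1}$, and $\St_{q',j+1}$.
\item For each data name $X_j$, derive $X^1_{j+1}$ at those positions of $\Row_{j+1}$ that follow $X_j$. For $k=1,2$, derive $X^{k+1}_{j+1}$ at those positions of $\Row_{j+1}$ that follow $X^k_{j+1}$.
\item Derive $Z_{j+1}$ from $Z^2_{j+1}$. Derive $U_{j+1}$ from $U^2_{j+1}$, and also from $U^3_{j+1}$. Derive $V_{c,j+1}$ from the conjunction of $\Go_{\tau,j+1}$ and $V^{2+e_c}_{c,j+1}$.
\end{compactenum}

Suppose that row $i$ is as intended, and that the machine takes a transition $\tau$ from configuration $i$. Rule~1 derives $\Fire_{\tau,j}$ on row $i$. Rule~2 puts $[0,6p_{i+1})$ into $\Dom$, so $P$ contains all powers of four up to $p_{i+1}$, by Lemma~\ref{lem:aux}. Rule~3 marks row $i+1$. If $X_j$ contains $[I]_i$, then $X^k_{j+1}$ contains $[I+k]_{i+1}$ for $k=1,2,3$, by Lemma~\ref{lem:shift}(b). Rule~5 now gives the sets~\eqref{eq:row} for $i+1$. By induction, the least solution contains all these intended facts.

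It contains no other facts about the indexed names, as we see by induction on derivations. Among the rows near a given row, at most one has any given index modulo $3$. Hence rule~1 reads only its own row, and it fires only the correct transition. Each move in rule~3 can reach only the next power of four. In rule~4, the name being followed occurs in at most one nearby row, and Lemma~\ref{lem:shift}(a) allows only the intended levels. (In row $0$ it applies with $I=\emptyset$.) Rule~5 then derives only intended facts.

Consequently $\Dom$ is finite if the machine halts, and $\Dom=\Nat$ otherwise.
\end{proof}

\section{Subsumption with rich sets of lengths}\label{sec:rich}

We now show that the behaviour of the squares is not typical. A number $z\geq\ell$ is \emph{$\ell$-isolated} in $S$ if $S\cap[z-\ell,z+\ell]=\{z\}$. It is \emph{$\ell$-interior} if $[z-\ell,z+\ell]\subseteq S$.

\begin{definition}\label{def:rich}
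A set $S\subseteq\Nat$ is \emph{rich} if
\begin{compactenum}[(R1)]
\item for every $\ell$, every residue class modulo every positive integer contains an $\ell$-isolated number;
\item there is a computable function $f$ such that, for every $\ell$, each $y\geq f(\ell)$ is a sum of two $\ell$-interior numbers.
\end{compactenum}
\end{definition}

By (R1), a rich set is not ultimately periodic. The following lemma is proved in Appendix~\ref{app:rich}.

\begin{lemma}\label{lem:examples}
A set chosen by independent fair coin tosses is rich with probability one. The set consisting of all positive integers whose leading decimal digit is not $9$, and of all numbers $95\cdot10^{k!}+k$ with $k\geq1$, is rich.
\end{lemma}

\begin{theorem}\label{thm:rich}
If $S$ is rich, then subsumption in $\flbotreg(S)$ with TBoxes is decidable with an oracle for $S$.
\end{theorem}

The theorem cannot be extended to Boolean connectives, as shown in Appendix~\ref{app:alc}.

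\begin{proposition}\label{prop:alc}
If $S$ is rich, then subsumption in $\alc(S)$ with TBoxes is undecidable.
\end{proposition}

In the rest of this section $S$ is rich, and all computations may use $S$ as an oracle.

\subsection{Solving line systems}

We begin with systems that have no return rules. The proof of the next lemma is in Appendix~\ref{app:rich}.

\begin{lemma}\label{lem:jumps}
Let $\mu$ be the least solution of a given line system without return rules. One can compute each $\mu(x)$. One can also compute a periodic labelling $O$ of $\Int$ and a number $N'$, larger than any prescribed bound, with these properties:
\begin{compactenum}[(a)]
\item $\mu(x)\subseteq O(x)$ for $x\geq N'$, with equality at $N'$ and on arbitrarily long intervals beyond $N'$;
\item for each jump rule from $A$ to $B$, if $A$ occurs in $\mu$, then $B$ is in every label of $O$; and if $A$ occurs in $O$, then $B\in\mu(x)$ for all $x\geq N'$.
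\end{compactenum}
\end{lemma}

A return rule is hardest to trigger at isolated elements of $S$. This lets us replace it by local rules, once we know which facts hold far away from $S$.

\begin{lemma}\label{lem:lines}
Given a line system with least solution $\lambda$, one can compute $\lambda(0)$.
\end{lemma}

\begin{proof}
Assume normal form, with $n$ names. We maintain a number $N$ and a periodic path $Q$ on $\Int$ such that $Q(x)\subseteq\lambda(x)$ for $x\geq N$. Initially $N=0$ and all labels of $Q$ are empty. A name is \emph{total} if it is in every label of $Q$. Each round either enlarges $Q$ or finds $\lambda$.

\emph{An auxiliary system.}
Let $M$ be a period of $Q$. For a label $\alpha$, consider the least path on $[a-D,a]$ that contains $Q$ and contains $\alpha$ at $a$. Let $g_D(a\bmod M,\alpha)$ be its last label. The finite table $g_D$ increases with $D$ and determines $g_{D+1}$. So we can compute a value $D$ from which it is constant. This table also describes the least such path on $(-\infty,a]$.

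Form a system with the original facts, local rules, and jump rules, together with the facts $Q(x)$ for $x\geq N$. For $0\leq a<M$, add a copy $X^a$ of every name. The copies live on positions $x\geq-D$, stored with an offset of $D$. They obey the unguarded local rules, and $X^a(x)$ holds for $X\in Q(x+a)$. For each jump rule from $A$ to $B$, add $A(x)\to B^a(x)$. Replace each return rule from $A$ to $B$ by the local rule
\begin{equation}\label{eq:return}
\bigwedge_{s\in S,\ s<N+D}A(x+s)\ \land\bigwedge_{0\leq a<M}A^a(x)\ \to\ B(x).
\end{equation}
Let $\mu$ and $\mu^a$ be the parts of the least solution that concern the original names and their $a$-th copies. We obtain a solution from $\lambda$ by declaring $X^a(x)$ true when $X\in\lambda(x+s)$ for all $s\in S$ with $s\geq N+D$ and $s\equiv a\pmod M$. Hence $\mu\subseteq\lambda$.

Apply Lemma~\ref{lem:jumps} to get $N'\geq N$ and $O$, and restrict $O$ to the original names. By part (a), $O$ is a path containing $Q$. Let $p$ be a period of $O$ divisible by $M$. Let $\Pi$ be the set of paths on $\Int$ that contain $Q$ and differ from $O$ at finitely many positions. It is closed under finite intersections and under shifts by multiples of $p$.

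The intersection $Q'$ of $\Pi$ is a periodic path containing $Q$. It is computable by reachability in the finite graph of pairs (label, position modulo $p$). A segment of $\mu$ between two positions $\geq N'$ where $\mu$ equals $O$ extends to a member of $\Pi$. Thus $Q'(x)\subseteq\mu(x)\subseteq\lambda(x)$ for $x\geq N'$.

\emph{Enlarging $Q$.}
We start a new round in each of the following cases.
\begin{compactenum}[(i)]
\item The source of a jump rule occurs in $O$, and its target $B$ is not total.
\item For a return rule from $A$ to $B$, the name $A$ is total and $B$ is not.
\item $Q'\neq Q$.
\end{compactenum}
In cases (i) and (ii) we have $B\in\lambda(x)$ for $x\geq N'$. We add $B$ to all labels of $Q$ and close under the local rules. This takes at most $nM$ parallel steps, so $N'+nM$ is a valid new value of $N$.

In case (iii) we replace $(N,Q)$ by $(N',Q')$, and then \emph{every} label grows. Indeed, suppose that $Q'(x)=Q(x)$ for some $x$. For each $k$, some member of $\Pi$ equals $Q$ at both $x-kp$ and $x+kp$. Replacing the part between these positions by $Q$ gives another member of $\Pi$, so $Q'=Q$. It follows that there are at most $2n$ enlargements.

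\emph{The last round.}
Suppose that none of the cases applies. We show that $\mu$ satisfies the return rules, so that $\mu=\lambda$.

Let $Z_a$ be the least path on $\Int$ that contains $Q$, and contains $B$ at $a+x$ whenever there is a jump rule from some $A\in\mu(x)$ to $B$. By the choice of $D$, we have $\mu^a(x)=Z_a(a+x)$ for $x\geq0$. If the target of a jump rule is not total, then its source occurs in $\mu$ only below $N'$, since (i) fails. So the facts added to $Q$ lie in $[a,a+N')$, and they are in $O$ by Lemma~\ref{lem:jumps}(b).

As $Q'=Q$, some member of $\Pi$ equals $Q$ at position $0$. Intersect a far left shift and a far right shift of this member. The result is in $\Pi$ and contains $Z_a$. It equals $Q$, and hence $Z_a$, at one position on each side. Between these positions we can replace it by $Z_a$, and outside them $Z_a=Q$ by minimality. This has two consequences.
\begin{compactitem}
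\item On any given finite interval, $Z_a$ agrees with some member of $\Pi$.
\item For large $x$ we have $\mu^a(x)=Q(x+a)$ for all $a$. Since (ii) fails, rule~\eqref{eq:return} derives only total names at such $x$.
\end{compactitem}

Now assume that $A\in\mu(x+s)$ for all $s\in S$, and fix $a$. Take $\pi\in\Pi$ that agrees with $Z_a$ on $[a,a+N'+x]$. By (R1), choose an $\ell$-isolated $s\equiv a\pmod p$, with $\ell$ sufficiently large. Replace $\mu(y)$ by $\mu(y)\cap\pi(y-s+a)$ for all $y\geq N'$, leaving the copies unchanged. By Lemma~\ref{lem:jumps}(a), this changes $\mu$ only in a window around $s$, whose size does not depend on $\ell$.

The result is still a solution of the auxiliary system. It is a path, and it contains $Q$ from $N$ on. A jump with a non-total target can land in the window only by using the length $s$, and then its conclusion is supplied by $Z_a$. All other conclusions of jumps and of~\eqref{eq:return} in the window are total names. Elsewhere, only premises have been removed.

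By minimality, nothing has changed. Thus $A\in\pi(x+a)=\mu^a(x)$. This holds for every $a$, so~\eqref{eq:return} derives the conclusion of each return rule from $A$ at $x$.
\end{proof}

\subsection{Reduction of subsumption to line systems}

Line systems can express \emph{tail rules}, which derive $B(x)$ when $x+U\subseteq A$, for an ultimately periodic set $U$. Splitting $U$ into progressions, it suffices to treat $U=m\Nat$. For positions $x\equiv j\pmod m$, replace $A$ by its union with the other residue classes; this reduces the task to $U=\Nat$. By (R2), the set $S+S$ is cofinite, so two return rules and finitely many further premises suffice.

\begin{proof}[Proof of Theorem~\ref{thm:rich}]
We eliminate $\bot$ as in~\cite[Section~5]{HMP}. It is replaced by a fresh name that implies all names and propagates along all roles. Elements with this name satisfy every concept, as do all elements reachable from them. They can therefore be deleted from a model, also in the presence of $\forall r^S$.

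Next we name all subconcepts. For each $\forall E.A$ we take a nondeterministic automaton for $E$. For each of its states $q$, with language $L_q$, we introduce the definitions
\[
X_q\equiv\forall L_q.A,\qquad Y_q\equiv A_q\sqcap\mathop{\sqcap}\limits_{q\xrightarrow{b}q',\ b\neq r}\forall b.X_{q'},
\]
where $A_q$ is $A$ if $q$ is accepting, and $\top$ otherwise. The goal becomes $L\sqsubseteq_\Tt R$ for names $L$ and $R$. The axioms of $\Tt$ can be written in the forms
\[
A_1\sqcap\dots\sqcap A_k\sqsubseteq B,\qquad A\sqsubseteq\forall b.B,\qquad\forall b.A\sqsubseteq B,\qquad\forall L_q.A\sqsubseteq X_q,
\]
where $b$ is a role name or $r^S$. Axioms of the first form are called \emph{clauses}. Let $U_{q,p}$ be the ultimately periodic set of all $k$ such that $r^k$ leads from $q$ to $p$.

We maintain a set $\Hh$ of clauses entailed by $\Tt$, initially those in $\Tt$. For a set $\alpha$ of names, let $\lambda_\alpha$ be the least solution of the following line system. It has the facts $\alpha$ at $0$, the clauses in $\Hh$, and the axioms of the second and third form with $b\in\{r,r^S\}$. It also has tail rules deriving $X_q(x)$ when $x+U_{q,p}\subseteq Y_p$ for all $p$.

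For a role name $b\neq r$, put $\nxt_b(\beta)=\{B\mid A\in\beta,\ (A\sqsubseteq\forall b.B)\in\Tt\}$. Define an interpretation $\Ii_\alpha$ on the tree of role words. The line $r^*$ is labelled by $\lambda_\alpha$. If $w$ has label $\beta$ and $b\neq r$, then the line $wbr^*$ is labelled by $\lambda_{\nxt_b(\beta)}$. All rules are sound for $\Tt$. Hence, reading sets of names as conjunctions, $w\in A^{\Ii_\alpha}$ implies $\alpha\sqsubseteq_\Tt\forall w.A$. We may therefore add to $\Hh$ the clauses
\begin{compactenum}[(1)]
\item $\beta\sqsubseteq B$, if $(\forall b.A\sqsubseteq B)\in\Tt$ for a role name $b\neq r$, and $A\in\lambda_{\nxt_b(\beta)}(0)$;
\item $\alpha\sqsubseteq X_q$, if the root of $\Ii_\alpha$ satisfies $\forall L_q.A$.
\end{compactenum}

Condition (1) is decidable by Lemma~\ref{lem:lines}. For (2), we can first decide whether $\lambda_\alpha(k)\subseteq\beta$ for some $k\in U_{q,p}$. To do so, apply a tail rule to a fresh name implied by each name of $\Tt$ outside $\beta$. If the answer is positive, mark the pair $(\alpha,q)$ when $p$ is accepting and $A\notin\beta$. In addition, draw an edge from $(\alpha,q)$ to $(\nxt_b(\beta),p')$ for each transition $p\xrightarrow{b}p'$ with $b\neq r$. Since $\Ii_\alpha$ is monotone in $\alpha$, condition (2) fails exactly when a marked pair is reachable from $(\alpha,q)$.

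There are finitely many clauses, so $\Hh$ eventually stops growing. Then every $\Ii_\alpha$ satisfies the axioms of the first three forms, by construction and by (1). Suppose that $w$ satisfies $\forall L_q.A$, and let $k\in U_{q,p}$. For each transition $p\xrightarrow{b}p'$ with $b\neq r$, the node $wr^kb$ is the root of a copy of some $\Ii_\beta$ and satisfies $\forall L_{p'}.A$. By (2) it satisfies $X_{p'}$. Hence $wr^k$ satisfies $Y_p$, and the tail rules give $X_q$ at $w$.

Thus $\Ii_{\{L\}}$ is a model of $\Tt$, and $L\sqsubseteq_\Tt R$ holds if and only if $R\in\lambda_{\{L\}}(0)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The decision procedure of~\cite{HMP} cannot be extended to value restrictions over paths of positive square length, even for $\flo$ with one role. For rich sets of lengths, decidability relative to the set survives in $\flbotreg$, although it fails in $\alc$ and hence in PDL. We have not obtained a complexity bound in this case.

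Several problems remain open. Our undecidability proof depends on Theorem~\ref{thm:classical}, so it does not cover cubes or primes. It also does not cover $\Sq\cup\{0\}$, because the walls are defined using positive squares. On the positive side, it is natural to ask whether Theorem~\ref{thm:rich} remains true when $r^S$ may occur inside regular expressions.

\appendix

\section{Missing proofs for rich sets}\label{app:rich}

\begin{proof}[Proof of Lemma~\ref{lem:examples}]
For a random set, (R1) holds almost surely because disjoint windows are independent. For (R2), let $y\geq2^{10(\ell+1)}$. There are $\lfloor y/(10(\ell+1))\rfloor$ decompositions $y=z+z'$ such that the windows of radius $\ell$ around all the summands are disjoint subsets of $\Nat$. Each decomposition succeeds independently with probability $2^{-4\ell-2}$. So all of them fail with probability at most $e^{-\gamma\sqrt y}$, for an absolute constant $\gamma>0$. The sum of these bounds over all such pairs $(\ell,y)$ is finite. By the Borel--Cantelli lemma, almost surely $f(\ell)=2^{10(\ell+1)}+C$ works for some constant $C$.

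For the explicit set, the numbers $95\cdot10^{k!}+k$ become arbitrarily isolated. They meet every residue class modulo $m$ infinitely often, because $10^{k!}\bmod m$ is eventually constant. For (R2), take $z=\lfloor y/3\rfloor$ if $y/2\in[8.5\cdot10^j,10.5\cdot10^j]$ for some $j$, and $z=\lfloor y/2\rfloor$ otherwise. For large $y$, both $z$ and $y-z$ are at distance $\Omega(y)$ from all numbers with leading digit $9$. So a linear function $f$ works.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:jumps}]
Assume normal form, with $n$ names; at the end we forget the names introduced for this purpose. A jump rule is \emph{active} if its source occurs in $\mu$. Let $c$ bound the first occurrences of the sources of active rules. A label is \emph{good} if it contains the targets of all active rules and the source of no inactive rule.

Suppose that a label $\alpha$ starts an infinite path of good labels. Then it starts a least such path, and we write $\sigma(\alpha)$ for the second label of that path. By gluing, this path is $\alpha,\sigma(\alpha),\sigma^2(\alpha),\dots$. By intersecting paths, $\sigma$ is monotone on its domain.

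\emph{Periodic upper bounds.}
If $x$ is $(c+2^n)$-interior, then $\mu$ has good labels on $[x,x+2^n]$. One of them repeats, so $\sigma(\mu(x))$ is defined. Let $\nu_x$ agree with $\mu$ up to $x$ and continue by iterating $\sigma$. Jumps never go left, so $\nu_x$ is a solution, and $\mu\subseteq\nu_x$. If $x+1$ is also $(c+2^n)$-interior, then minimality of $\sigma$ gives $\mu(x+1)=\sigma(\mu(x))$.

Call $x$ \emph{deep} if it is $(c+2^{n+1})$-interior. By (R2), there are arbitrarily long intervals of deep positions. For deep $x$ we have $\mu(x)=\sigma^{2^n}(\mu(x-2^n))$, so $\mu(x)$ lies on a cycle of $\sigma$. Thus the part of $\nu_x$ from $x$ on extends to a periodic path $O_x$ on $\Int$, with period at most $2^n$. By monotonicity, $O_{x'}\subseteq O_x$ for deep $x\leq x'$.

These objects are computable. Every fact of $\mu$ has a finite derivation. To find the missing facts, enumerate the ultimately periodic labellings in which each jump rule has an empty source or a cofinite target, and check which of them are solutions. The labellings $\nu_x$ are among these solutions, and they witness every missing fact and every inactive rule.

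\emph{Detecting stabilization.}
Fix a deep position $x$. Put $O=O_x$, $\ell=x+c+2^{n+2}$, and $p=(2^n)!$. Compute, in this order,
\begin{compactitem}
\item a deep position $x_1\geq\max(x,f(\ell))$;
\item a number $g\geq x_1$ with $S\cap[g-x,\,g+(2^n+1)p]=\emptyset$;
\item a deep position $x_2>g+(2^n+1)p$.
\end{compactitem}
We claim that if $O_{x_2}=O$, then $O_{x'}=O$ for all deep $x'\geq x$.

Let $x'$ be the first deep position after $x$ with $O_{x'}\neq O$, or $\infty$ if there is none. Then $x'>x_2$. Take any position $y\in[x_1,x']$, and write $y=z+z'$ with $z$ and $z'$ both $\ell$-interior. The positions $z,\dots,z+2^n$ are deep and lie in $[x,x')$, so $\mu=O$ there. Moreover, $[z'-2^n,z']\subseteq S$. We conclude that
\begin{equation}\label{eq:full}
\text{if the source of a jump rule occurs in $O$, then its target is in $\mu(y)$ for all $y\in[x_1,x']$.}
\end{equation}

Suppose that $x'$ is finite, and put $O'=O_{x'}$. The restriction of $\mu$ to $[x_1,x']$ is a path from $O(x_1)$ to $O'(x')$. Cut out segments between equal labels at positions congruent modulo $p$, until its length is at most $2^np$. Place the shortened path so that it starts in $[g,g+p)$, at a position congruent to $x_1$ modulo $p$.

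Let $\nu$ agree with $\mu$ up to $x$, then with $O$, then with the shortened path, and finally with $O'$. The pieces match, so $\nu$ is a path. No inactive source occurs in it, and all its labels after $x$ are good, except possibly those of the shortened path. Consider a jump that lands there. If its source occurs in $O$, then its target is present by~\eqref{eq:full}. Otherwise its source occurs in $\nu$ only below $x$, and the choice of $g$ excludes such a jump.

So $\nu$ is a solution, and $\mu(x_2)\subseteq O'(x_2)$. By monotonicity, $O=O_{x_2}\subseteq O'\subsetneq O$. This contradiction proves the claim.

Start with a deep $x$ above the prescribed bound, and replace $x$ by $x_2$ as long as $O_{x_2}\neq O_x$. This terminates, because the paths $O_x$ decrease and all have period $p$. Then take $O=O_x$ and $N'=x_1$. Part (a) follows from the claim and from $\mu\subseteq\nu_x$. Part (b) follows from the goodness of the labels of $O$ and from~\eqref{eq:full} with $x'=\infty$.
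\end{proof}

\section{Proof of Proposition~\ref{prop:alc}}\label{app:alc}

Consider a deterministic Turing machine with a one-way infinite tape, started on the empty tape, that never writes a blank. Write its configurations as infinite words $c_0,c_1,\dots$, with the state attached to the scanned cell. The non-blank symbols of $c_i$ form a prefix of length $n_i$, where $n_0=1$ and $n_{i+1}\leq n_i+1$. Put $c_i[-1]=\#$ and $w_i[j]=(c_i[j-1],c_i[j],c_i[j+1])$. There is a local function $\varphi$ with $c_{i+1}[j]=\varphi(w_i[j])$.

A triple is \emph{allowed} if it contains no halting state, has $\#$ at most in the first place, and has no non-blank symbol after a blank. We use names $A_{k,w}$ for $k\in\Int_2$ and allowed triples $w$. The TBox makes these names pairwise disjoint, contains $\top\sqsubseteq\exists r.\top$, and has the following axioms, in which all triples range over allowed ones:
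\begin{align*}
A_{k,(\alpha,\beta,\gamma)}&\sqsubseteq\forall r.\textstyle\bigsqcup_\delta A_{k,(\beta,\gamma,\delta)}&&\text{if $\alpha$ is not blank,}\\
A_{k,(\#,\beta,\gamma)}&\sqsubseteq\exists r^S.\textstyle\bigsqcup_{\beta',\gamma'}A_{k+1,(\#,\beta',\gamma')},\\
A_{k,w}&\sqsubseteq\forall r^S.\neg A_{k+1,(\alpha,\beta,\gamma)}&&\text{if $\beta\neq\varphi(w)$.}
\end{align*}
We show that $A_{0,w_0[0]}\sqsubseteq_\Tt\bot$ holds exactly when the machine halts.

Suppose that $e_0$ satisfies $A_{0,w_0[0]}$ in a model. The second axiom gives elements $e_1,e_2,\dots$, with $e_{i+1}$ reached from $e_i$ by a path of some length $s_i\in S$. We claim that every infinite $r$-path from $e_i$ starts with the triples $w_i[0],\dots,w_i[n_i+1]$, with index $i\bmod2$. For $i=0$ this follows from the first axiom.

For the induction step, take a path from $e_{i+1}$ and prefix it with the path from $e_i$. The $j$-th element after $e_{i+1}$ is at distance $s_i$ from the $j$-th element after $e_i$. So the third axiom forces its middle symbol to be $c_{i+1}[j]$, for all $j\leq n_{i+1}$. The first axiom then determines the triples. Hence the machine never halts.

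Conversely, suppose that the machine does not halt. Interpret $r$ as the successor relation on $\Nat$. Put $x_0=0$ and $x_{i+1}=x_i+s_i$, where $s_i$ is $(x_i+n_i+2)$-isolated. For $j\leq n_i+1$, label $x_i+j$ with $A_{i\bmod2,\,w_i[j]}$, and leave all other positions unlabelled. By isolation, a position of an earlier block is at a distance in $S$ from a labelled position $x_{i+1}+j$ only if it is $x_i+j$. All axioms therefore hold.\qed

\end{document}
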